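\documentclass[aps,prx,groupedaddress]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathds 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\tE}{\tilde{\mathcal E}}
\newcommand{\cV}{\mathcal V}
\newcommand{\OP}{O_{\mathbb P}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Specialization of softmax attention heads:\\ a short proof of the effective dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The heads of an attention layer specialize in stages. Sagitova, Duranthon and Zdeborov\'a explain this in the high-dimensional single-location model, where they show that online SGD reduces to a gradient flow for finitely many order parameters. Their proof goes through a general limit theorem for summary statistics. We give a short, self-contained proof, which also yields a rate. In a basis adapted to the spikes and to the initial keys, the flow of the order parameters is itself a trajectory in weight space, and SGD stays close to it by Doob's inequality and Gr\"onwall's lemma. Under explicit conditions on the signal, the same comparison establishes the unspecialized phase and the specialization of all heads at a time of order $\log D$.
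\end{abstract}

\maketitle

\section{Introduction}

Attention heads that start out statistically identical often end up performing different functions, and they acquire these functions at different moments of training. Sagitova, Duranthon and Zdeborov\'a \cite{SDZ} capture this in a model where a multi-head softmax layer must retrieve one spiked token from a sequence of noise. Their central result, Proposition III.2 of \cite{SDZ}, says that in large dimension $D$ the order parameters of stochastic gradient descent (SGD) follow the gradient flow of a loss in finitely many variables. Their analysis of the stages of learning is built on this flow. How much machinery does the reduction require?

The usual route goes back to Saad and Solla \cite{SaadSolla}. One writes the update of the overlaps, which is quadratic in the gradient noise, and shows that it closes and concentrates. This was made rigorous for two-layer networks in \cite{Goldt,Veiga} and extended to batches in \cite{Arnaboldi24}. SGD in other attention models is analyzed in \cite{Arnaboldi25,Xu}, and empirical risk minimization in the present model is studied with replicas in \cite{Catteau}. The only proof we know of the result of \cite{SDZ} is the original one. It applies the limit theorem of Ben Arous, Gheissari and Jagannath \cite{BGJ22}, which rests on tightness and a martingale problem. Checking its hypotheses takes eighth moments of the gradient noise and three derivatives of the order parameters, one of which is a matrix square root.

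In this work we place the limiting flow in weight space and compare it with SGD there. The order parameters are read off only at the end. The comparison uses a variance bound for the gradient and a bound on the Hessian. It involves no quadratic noise term, no regularity of the loss as a function of a Gram matrix, and no assumption that the iterates stay bounded.

The tools are classical. Combining a martingale bound with Gr\"onwall's lemma is the ODE method of stochastic approximation \cite{Ljung,Benaim}. It is used in weight space, with explicit dependence on the dimension, in mean-field theory \cite{MMN}, including for attention \cite{Huan}. Closest in spirit is the observation of Arnaboldi, Stephan, Krzakala and Loureiro \cite{Arnaboldi23} that, for two-layer networks at small learning rate, the overlap equations are the image of the population gradient flow and do not depend on the dimension. Reductions of such flows by symmetry appear in \cite{Hajjar}. What we add is a choice of coordinates in which these ideas prove the result of \cite{SDZ} directly.

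The paper makes two contributions.
\begin{itemize}
\item[(i)] We prove the effective dynamics of \cite{SDZ} in full, with a rate, for the three activations and all batch sizes (Prop.~\ref{res:sgd}). The entire proof is Appendix~\ref{app:main}.
\item[(ii)] As a complement, we derive the two phases of learning for SGD itself (Props.~\ref{res:first} and \ref{res:second}). These two statements carry a condition on the signal that is absent from the corresponding statements of \cite{SDZ}. It holds for all the synthetic distributions considered there.
\end{itemize}

\textbf{Notations. }
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The vectors $e_\ell$ form the canonical basis, and $\one_n$ is the all-ones vector. Positive constants $c,C$ may change from line to line and never depend on $D$, on the learning rate or on the batch size. We write $Y_D=\OP(a_D)$ when $Y_D/a_D$ is bounded in probability.

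\section{Task and data model}

We recall the setting of \cite{SDZ}. The sequence length $L\geq2$, the number of features $F$ and the number of heads $H$ are fixed, while $D\to\infty$.

\subsection{Probabilistic model of data}

The spikes are the rows of $k^*\in\R^{F\times D}$, which has independent $\mathcal N(0,1/D)$ entries and is drawn once. For each sequence we draw independently a uniform position $\epsilon\in\{1,\dots,L\}$, weights $\theta\sim P_\theta$ in $\R^F$, and a standard Gaussian matrix $Z\in\R^{L\times D}$. The sequence and its label are
\begin{align}
X=Z+e_\epsilon\theta^\top k^*,\qquad y=X_\epsilon .
\end{align}
The law $P_\theta$ is fixed and has finite moments. We set $\mu=\E\theta$ and $\Sigma=\cov\theta$. The synthetic examples in \cite{SDZ} are centered Gaussians and ``flipping spikes''. In each of them $\mu^\top\theta$ is constant, that is, $\Sigma\mu=0$.

\subsection{Learning with attention}

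The weights are $w=(k,b,v)\in\R^{H\times D}\times\R^H\times\R$ and the scores are $\chi=kX^\top\in\R^{H\times L}$. The prediction is $\hat y=X^\top\bar\sigma(\chi,b,v)$, where $\bar\sigma=H^{-1}\sum_h\sigma_h\in\R^L$. For the softmax, the softmax-1 and the Bayes-softmax, $\sigma_{h\ell}$ is respectively
\begin{align}
\frac{e^{\chi_{h\ell}}}{\sum_{\ell'}e^{\chi_{h\ell'}}},\qquad
\frac{v\,e^{\chi_{h\ell}}}{e^{b_h}+\sum_{\ell'}e^{\chi_{h\ell'}}},\qquad
\frac{H\,e^{\chi_{h\ell}+b_h}}{\sum_{h',\ell'}e^{\chi_{h'\ell'}+b_{h'}}}.
\end{align}
The loss on one sequence is $\mathsf l(w)=|y-\hat y|^2/D$, and the population loss is $\cE(w)=\E[\mathsf l(w)\mid k^*]$. With $\mathcal L_t$ the average of $\mathsf l$ over $N_b\geq1$ fresh sequences, SGD is
\begin{align}
w^{(t+1)}=w^{(t)}-\gamma\nabla\mathcal L_t(w^{(t)}).
\end{align}
It starts from $b=0$, $v=1$ and independent $\mathcal N(0,\eta^2/D)$ entries of $k$, with $\eta>0$ fixed.

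\section{Dynamics of the heads}

The order parameters are $b$, $v$ and
\begin{align}
m=kk^{*\top},\qquad r=(kk^\top-mp^{-1}m^\top)^{1/2},\qquad\text{where }p=k^*k^{*\top}.
\end{align}
Given $\epsilon$ and $\theta$, let $\chi^*\in\R^{F\times L}$ and $\xi\in\R^{H\times L}$ have independent columns $\chi^*_{:\ell}\sim\mathcal N(\delta_{\ell,\epsilon}\theta,I_F)$ and $\xi_{:\ell}\sim\mathcal N(0,I_H)$. For every $m\in\R^{H\times F}$ and every $r\in\R^{H\times H}$, symmetric or not, define
\begin{align}
\tE(m,r,b,v)=\E\,\big|e_\epsilon-\bar\sigma(m\chi^*+r\xi,b,v)\big|^2 .
\end{align}

\begin{proposition}[Reparametrized loss]\label{res:loss}
For every $K$, we have $\sup_{|w|\leq K}|\cE(w)-\tE(m,r,b,v)|=\OP(D^{-1/2})$.
\end{proposition}

The gradient-flow regime is $\gamma\to0$ with $\gamma/N_b=o(1/D)$. Equivalently,
\begin{align}
\varepsilon_D:=\gamma+D^{-1/2}+\sqrt{\gamma D/N_b}\longrightarrow0 .
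\end{align}
We assume this from now on. The next proposition is the main result.

\begin{proposition}[Effective dynamics]\label{res:sgd}
The gradient flow
\begin{align}\label{eq:flow}
\frac{d}{d\tau}(\bar m,\bar r,\bar b,\bar v)=-\nabla\tE(\bar m,\bar r,\bar b,\bar v),\qquad
(\bar m,\bar r,\bar b,\bar v)(0)=(0,\eta I_H,0,1),
\end{align}
has a unique solution for all $\tau\geq0$, and $\bar r(\tau)$ is symmetric positive definite. For every $T$, the order parameters of SGD satisfy
\begin{align}
\max_{t\leq T/\gamma}\big|(m,r,b,v)^{(t)}-(\bar m,\bar r,\bar b,\bar v)(\gamma t)\big|=\OP(\varepsilon_D).
\end{align}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:main}. The idea is that the pair $(\bar m,\bar r)$, padded with zeros, is a matrix of keys. The three terms of $\varepsilon_D$ come from the time step, the finite dimension, and the noise accumulated over all coordinates.

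Since $\bar r$ stays symmetric, eq.~\eqref{eq:flow} is also the gradient flow over positive symmetric matrices, as it is written in \cite{SDZ}. The condition $\gamma\to0$ holds in both regimes listed there, and it is what makes the limit a flow: at fixed $\gamma$ the same comparison gives the Euler scheme of eq.~\eqref{eq:flow}.

\medskip
\textbf{Unspecialized phase. }
Let $P_\perp$ be the orthogonal projection of $\R^F$ onto $\mu^\perp$. We use the condition
\begin{align}\label{eq:cond}
\E[P_\perp\theta\mid\mu^\top\theta]=0,
\end{align}
which holds in particular when $\Sigma\mu=0$.

\begin{proposition}[Unspecialized phase]\label{res:first}
For every $P_\theta$, every $T$ and all $h,h'$, we have $\max_{t\leq T/\gamma}|m_h^{(t)}-m_{h'}^{(t)}|=\OP(D^{-1/2})$. Suppose moreover that $\mu\neq0$ and that eq.~\eqref{eq:cond} holds. Then there is a constant $\tau^{\rm u}>0$ such that, at step $t=\lfloor\tau^{\rm u}/\gamma\rfloor$,
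\begin{align}
m_h^{(t)}=x\mu+\OP(D^{-1/2})\qquad\text{for all }h,
\end{align}
where $x$ converges in probability to a positive constant.
\end{proposition}

The argument in \cite{SDZ} treats the components of $\chi^*$ along $\mu$ and orthogonal to $\mu$ as independent, which implies eq.~\eqref{eq:cond}. Without such a condition the flow can leave the line $\R\mu$ immediately, as we show at the end of Appendix~\ref{app:hess}.

\medskip
\textbf{Specialization phase. }
The heads initially differ by order $D^{-1/2}$ along the spikes. This difference then grows exponentially.

\begin{proposition}[Specialization phase]\label{res:second}
Let $H\geq2$, $L\geq3$ and $\varepsilon_D=O(D^{-\zeta})$ for some $\zeta\in(0,1/2]$. Fix a sub-Gaussian law for $\theta-\mu$, with $\Sigma\neq0$. Suppose that $\Sigma\mu=0$, and that $|\mu|$ and $\eta$ are below a small threshold that does not depend on $D$. For every $\alpha>0$ there are $c,C>0$ and a deterministic step $t^{\rm s}$, with $\gamma t^{\rm s}=\Theta(\log D)$, such that for large $D$, with probability at least $1-\alpha$,
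\begin{align}
c\leq|P_\perp m_h^{(t^{\rm s})}|\leq C,\qquad c\leq|m_h^{(t^{\rm s})}-m_{h'}^{(t^{\rm s})}|\leq C\qquad\text{for all }h\neq h'.
\end{align}
On the same event, both quantities are $o(1)$ up to step $t^{\rm s}/2$.
\end{proposition}

The argument in \cite{SDZ} uses a diffusion limit at $\gamma/N_b\propto D^{-1-2\zeta}$. It is carried out for $\mu=0$ and gives escape with constant probability. Our hypothesis includes that scaling whenever $N_b=O(D)$, and specialization then takes $\Theta(D^{1+2\zeta}\log D)$ samples. The proof, in Appendix~\ref{app:second}, linearizes SGD around eq.~\eqref{eq:flow}. Logarithmic escape times of this kind are known for single-index models \cite{BGJ21} and for the gradient flow of two ReLU neurons \cite{Li}.

\section{Conclusion and limitations}

In the gradient-flow regime, the noise of SGD is small in Euclidean norm even after summing over all coordinates. The effective dynamics therefore follows from a change of basis and one comparison of trajectories. This argument stops at the critical scaling $\gamma/N_b=\Theta(1/D)$, which lies outside the result of \cite{SDZ} and where the methods of \cite{Veiga,BGJ22} remain the right ones.

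We have not proved the specialization phase when $\Sigma\mu\neq0$, or when $\varepsilon_D$ decays more slowly than every power of $D$. We also leave aside the later sequential specialization, the conjectured limit of the rescaled specialization time, and the static comparison of activations in \cite{SDZ}.

\begin{thebibliography}{99}
\bibitem{SDZ} M. Sagitova, O. Duranthon, and L. Zdeborov\'a, Specialization of softmax attention heads: insights from the high-dimensional single-location model, arXiv:2603.03993 (2026).
\bibitem{SaadSolla} D. Saad and S. A. Solla, On-line learning in soft committee machines, Phys. Rev. E \textbf{52}, 4225 (1995).
\bibitem{Goldt} S. Goldt, M. Advani, A. Saxe, F. Krzakala, and L. Zdeborov\'a, Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup, NeurIPS (2019).
\bibitem{Veiga} R. Veiga, L. Stephan, B. Loureiro, F. Krzakala, and L. Zdeborov\'a, Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks, NeurIPS (2022).
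\bibitem{Arnaboldi24} L. Arnaboldi, Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, and L. Stephan, Online learning and information exponents: on the importance of batch size, and time/complexity tradeoffs, arXiv:2406.02157 (2024).
\bibitem{Arnaboldi25} L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, and L. Zdeborov\'a, Asymptotics of SGD in sequence-single index models and single-layer attention networks, arXiv:2506.02651 (2025).
\bibitem{Xu} Y. Xu, M. Sagitova, L. Zdeborov\'a, and F. Krzakala, High-dimensional learning dynamics of attention-indexed models, arXiv:2609.03858 (2026).
\bibitem{Catteau} L. Catteau, O. Duranthon, and L. Zdeborov\'a, Attention head specialization: phase transitions in sample complexity, arXiv:2611.26228 (2026).
\bibitem{BGJ22} G. Ben Arous, R. Gheissari, and A. Jagannath, High-dimensional limit theorems for SGD: effective dynamics and critical scaling, arXiv:2206.04030 (2022).
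\bibitem{Ljung} L. Ljung, Analysis of recursive stochastic algorithms, IEEE Trans. Autom. Control \textbf{22}, 551 (1977).
\bibitem{Benaim} M. Bena\"im, Dynamics of stochastic approximation algorithms, S\'eminaire de Probabilit\'es XXXIII (1999).
\bibitem{MMN} S. Mei, A. Montanari, and P.-M. Nguyen, A mean field view of the landscape of two-layers neural networks, arXiv:1804.06561 (2018).
\bibitem{Huan} C. Huan and H. Yuan, A mean-field analysis of multi-head self-attention under cross-entropy training, arXiv:2606.10469 (2026).
\bibitem{Arnaboldi23} L. Arnaboldi, L. Stephan, F. Krzakala, and B. Loureiro, From high-dimensional \& mean-field dynamics to dimensionless ODEs: a unifying approach to SGD in two-layers networks, arXiv:2302.05882 (2023).
\bibitem{Hajjar} K. Hajjar and L. Chizat, On the symmetries in the dynamics of wide two-layer neural networks, preprint (2022).
\bibitem{BGJ21} G. Ben Arous, R. Gheissari, and A. Jagannath, Online stochastic gradient descent on non-convex losses from high-dimensional inference, J. Mach. Learn. Res. \textbf{22} (2021).
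\bibitem{Li} B. Li, M. Li, D. Wu, and T. Wang, Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics, arXiv:2610.42118 (2026).
\end{thebibliography}

\appendix

\section{Proofs of the propositions}

\subsection{Low-dimensional characterization of SGD}\label{app:main}

\textbf{Coordinates. }
Let $m_0,r_0$ be the initial order parameters. For $D\geq F+H$, the rows of $p^{-1/2}k^*$ and of $r_0^{-1}(k^{(0)}-m_0p^{-1}k^*)$ are almost surely well defined and orthonormal. Complete them to an orthonormal basis of $\R^D$. The noise $Z$ is isotropic and SGD commutes with orthogonal changes of basis, so we may work in this basis. In blocks of $F$, $H$ and $D-F-H$ columns,
\begin{align}
k^*=(p^{1/2},0,0),\qquad k^{(0)}=(m_0p^{-1/2},r_0,0).
\end{align}
If $k^\parallel$ denotes the first $F$ columns of $k$ and $k^\perp$ the others, then
\begin{align}\label{eq:read}
m=k^\parallel p^{1/2},\qquad r^2=k^\perp k^{\perp\top}.
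\end{align}
For symmetric $r\succeq0$ and $r'\succeq cI$, the identity $\tr[(r-r')(r^2-r'^2)]=\tr[(r+r')(r-r')^2]$ gives
\begin{align}\label{eq:sqrt}
|r-r'|\leq|r^2-r'^2|/c .
\end{align}
The matrices $p$, $m_0$ and $k^{(0)}k^{(0)\top}$ have means $I_F$, $0$ and $\eta^2I_H$, and their entries have variance $O(1/D)$. By Chebyshev's inequality, the event
\begin{align}\label{eq:good}
|p^{1/2}-I_F|+|k^{(0)}-(0,\eta I_H,0)|\leq\Lambda D^{-1/2}
\end{align}
has probability as close to one as we wish, for a large constant $\Lambda$ and all large $D$. We condition on $k^*$ and $k^{(0)}$ satisfying it, and let constants depend on $\Lambda$.

Put $w_X=(kX^\top,b,v)$, $\rho=e_\epsilon-\bar\sigma$ and $G=XX^\top/D$. Then $\mathsf l(w)=\rho(w_X)^\top G\,\rho(w_X)$. Replacing $G$ and $p$ by identity matrices defines
\begin{align}
\Phi(w)=\E\,|\rho(w_{X^\circ})|^2,\qquad X^\circ=Z+e_\epsilon(\theta^\top,0,0).
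\end{align}
This function is invariant under permutations of the heads and under orthogonal maps of the last $D-F$ coordinates. The first two blocks of $X^\circ$ have the joint law of $\chi^{*\top}$ and $\xi^\top$. Hence, for all matrices $m$ and $r$,
\begin{align}\label{eq:embed}
\Phi\big((m,r,0),b,v\big)=\tE(m,r,b,v).
\end{align}

\begin{lemma}[Dimension-free bounds]\label{lem:bounds}
Fix $K$. Let $|w|\leq K$, let $0\leq j\leq3$, and let $\partial^j$ be a derivative along any $j$ unit vectors of weight space. Then
\begin{align}
\E|\partial^j\mathsf l(w)|^4\leq C,\qquad|\partial^j\Phi(w)|\leq C,\qquad|\partial^j(\cE-\Phi)(w)|\leq CD^{-1/2}.
\end{align}
\end{lemma}
\begin{proof}
The map $w\mapsto w_X$ is linear, with values in a space of fixed dimension. With $R=\rho\rho^\top$, the derivative along $z^1,\dots,z^j$ is therefore
\begin{align}\label{eq:chain}
\partial^j\mathsf l(w)=\big\langle G,\ d^jR(w_X)[z^1_X,\dots,z^j_X]\big\rangle .
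\end{align}
We bound each factor.
\begin{itemize}
\item A derivative of a softmax weight is a polynomial in softmax weights. So $R$ has bounded derivatives of each order for $|v|\leq K$.
\item For a unit vector $z$, the product of its key part with $Z^\top$ has Gaussian entries of variance at most one. So $z_X$ and $z_{X^\circ}$ have bounded moments. By eq.~\eqref{eq:good}, $|z_X-z_{X^\circ}|\leq\Lambda D^{-1/2}|\theta|$.
\item The entry $G_{\ell\ell'}$ is an average of $D$ products $X_{\ell d}X_{\ell'd}$, so it has bounded moments. All but the first $F$ products are independent with mean $\delta_{\ell,\ell'}$, so $\E|G-I_L|^2\leq C/D$.
\end{itemize}
H\"older's inequality gives the first bound. It also shows that replacing $G$ by $I_L$, and then $X$ by $X^\circ$, changes the expectation of eq.~\eqref{eq:chain} by $O(D^{-1/2})$. These replacements turn $\partial^j\cE$ into $\partial^j\Phi$, which proves the other two bounds.
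\end{proof}

\begin{proof}[Proof of Proposition \ref{res:loss}]
By polar decomposition, an orthogonal map sends $k^\perp$ to $(r,0)$. Thus $\Phi(w)=\tE(k^\parallel,r,b,v)$ by eq.~\eqref{eq:embed}. Since $|m-k^\parallel|\leq CD^{-1/2}$, Lemma~\ref{lem:bounds} concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{res:sgd}]
\textbf{Step 1: the flow in weight space.}
Let $\bar w(\tau)$ be the gradient flow of $\Phi$ from $((0,\eta I_H,0),0,1)$. It exists for all times, because $\Phi\geq0$ gives
\begin{align*}
|\bar w(\tau)-\bar w(0)|^2\leq\tau\int_0^\tau|\nabla\Phi(\bar w)|^2\leq\tau\,\Phi(\bar w(0)).
\end{align*}
By uniqueness of solutions, a linear isometry that preserves $\Phi$ and fixes one point of this trajectory fixes all of it. We use this three times.
\begin{itemize}
\item Changing the sign of the third block fixes $\bar w(0)$. Hence $\bar w=((\bar m,\bar r,0),\bar b,\bar v)$ at all times. By eq.~\eqref{eq:embed} these blocks solve eq.~\eqref{eq:flow}. In particular they do not depend on $D$.
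\item For a permutation matrix $\Pi$, the map $(m,r,b)\mapsto(\Pi m,\Pi r\Pi^\top,\Pi b)$ fixes $\bar w(0)$. Hence $\bar m$ has equal rows, $\bar b$ has equal entries, and $\bar r$ is a combination of $I_H$ and $\one_H\one_H^\top$, so it is symmetric.
\item If $\bar r(\tau)a=0$ for a unit vector $a$, then $r\mapsto r(I_H-2aa^\top)$ fixes $\bar w(\tau)$ but not $\bar w(0)$, which is impossible. Hence $\bar r$ stays invertible, and by continuity positive definite.
\end{itemize}

\textbf{Step 2: SGD follows the flow.}
Let $\Delta_t=w^{(t)}-\bar w(\gamma t)$, and let $t_*$ be the first $t$ with $|\Delta_t|>1$. We use Lemma~\ref{lem:bounds} with $K=1+\max_{[0,T]}|\bar w|$. The accumulated noise
\begin{align}
M_t=\gamma\sum_{i<\min(t,t_*)}(\nabla\mathcal L_i-\nabla\cE)(w^{(i)})
\end{align}
is a martingale. Its increments have variance at most $C\gamma^2/N_b$ in each unit direction $z$. Doob's $L^2$ inequality, followed by a sum over the $HD+H+1$ coordinates, gives
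\begin{align}\label{eq:doob}
\E\max_{t\leq T/\gamma}\langle z,M_t\rangle^2\leq\frac{CT\gamma}{N_b},\qquad
\E\max_{t\leq T/\gamma}|M_t|^2\leq\frac{CT\gamma D}{N_b}.
\end{align}
On the ball $|w|\leq K$, the field $\nabla\Phi$ is bounded, $C$-Lipschitz, and within $CD^{-1/2}$ of $\nabla\cE$. In particular $\bar w(\gamma i+\gamma)=\bar w(\gamma i)-\gamma\nabla\Phi(\bar w(\gamma i))+O(\gamma^2)$. Subtract this from the SGD update and sum. For $t\leq\min(t_*,T/\gamma)$ we get
\begin{align}
|\Delta_t|\leq|\Delta_0|+|M_t|+C\gamma\sum_{i<t}\big(|\Delta_i|+D^{-1/2}+\gamma\big).
\end{align}
By the discrete Gr\"onwall lemma, for the same $t$,
\begin{align}
|\Delta_t|\leq e^{CT}\Big(\Lambda D^{-1/2}+\max_{i\leq T/\gamma}|M_i|+CT(D^{-1/2}+\gamma)\Big)=\OP(\varepsilon_D).
\end{align}
The right side is below one with probability tending to one. On that event $t_*>T/\gamma$, so the bound holds for all $t\leq T/\gamma$. By eq.~\eqref{eq:read}, it passes to $m$, $r^2$, $b$ and $v$. It passes to $r$ by eq.~\eqref{eq:sqrt}, since $\bar r\succeq cI_H$ on $[0,T]$.
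\end{proof}

This completes the proof of the main result. The rest of the appendix concerns the two phases.

\subsection{Description of the dynamics}

Write $\phi=|\rho|^2$. Let $\cV$ be the space of weights whose only nonzero block is $k^\parallel$, with $k^\parallel=k^\parallel P_\perp$. The orthogonal projection of $w$ on $\cV$ is $n=k^\parallel P_\perp$. Under eq.~\eqref{eq:cond},
\begin{align}\label{eq:inv}
\nabla_n\Phi=\sum_\ell\E\big[\nabla_{\chi_{:\ell}}\phi\ (P_\perp\chi^*_{:\ell})^\top\big]=0\qquad\text{on }\cV^\perp .
\end{align}
Indeed, when $n=0$ the scores depend only on $\epsilon$, on $\mu^\top\theta$, and on noise coordinates that do not enter $P_\perp\chi^*$. Given these, $P_\perp\chi^*$ is centered. Consequently $\bar w$ stays in $\cV^\perp$.

\subsubsection{Unspecialized phase}

\begin{proof}[Proof of Proposition \ref{res:first}]
\textbf{The mean direction.}
At $\bar m=0$ the scores are independent of $\chi^*$. By symmetry among the heads, the initial velocity of each $\bar m_h$ is $-H^{-1}\E[\sum_{h'}\partial_{\chi_{h'\epsilon}}\phi]\,\mu$. Raising the scores of token $\epsilon$ in all heads increases $\bar\sigma_\epsilon<1$ and decreases every other $\bar\sigma_\ell>0$. So the velocity is a positive multiple of $\mu$, and $\mu^\top\bar m_h(\tau^{\rm u})>0$ for small $\tau^{\rm u}$ when $\mu\neq0$.

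Under eq.~\eqref{eq:cond}, eq.~\eqref{eq:inv} and Lemma~\ref{lem:bounds} give $|\nabla_n\cE|\leq C(|n|+D^{-1/2})$. Since $\dim\cV\leq HF$, the projection of $M_t$ on $\cV$ is $\OP(D^{-1/2})$ by eq.~\eqref{eq:doob}. Gr\"onwall's lemma gives $n^{(t)}=\OP(D^{-1/2})$. Taking $x=\mu^\top m_1^{(t)}/|\mu|^2$, the second claim now follows from the first and from Prop.~\ref{res:sgd}.

\textbf{Equality of the heads.}
Prop.~\ref{res:sgd} gives the first claim with error $\varepsilon_D$. To reach $D^{-1/2}$ we follow the overlaps $Y(w)=(k^\parallel,k^\perp k^{\perp\top},b,v)$, as in \cite{SaadSolla,Veiga}. Let $Q$ be the quadratic part of $Y$, and $g=\nabla\mathcal L_t-\nabla\cE$. One step from $w$ changes $Y$ on average by $\gamma\mathcal D(w)$, where
\begin{align}
\mathcal D=-dY[\nabla\cE]+\gamma Q(\nabla\cE)+\gamma\,\E Q(g).
\end{align}
Each entry of $\E Q(g)$ is $N_b^{-1}$ times a sum of at most $D$ covariances of partial derivatives of $\mathsf l$. As $\gamma D\leq N_b$ for large $D$, Lemma~\ref{lem:bounds} shows that $\mathcal D$ is $C$-Lipschitz on $|w|\leq K$.

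Each entry of $Q(g)$ is $N_b^{-2}$ times a sum, over pairs of samples, of inner products of centered gradients. A diagonal term has second moment $O(D^2)$. An off-diagonal term has second moment $O(D)$, by conditioning on one of its two samples. Terms from distinct unordered pairs are uncorrelated. The variance of one step of $Y$ is thus at most
\begin{align}
C\gamma^2/N_b+C\gamma^4\big(D^2/N_b^3+D/N_b^2\big)\leq C\gamma/D .
\end{align}
Stopping at $t_*$ and using Doob's inequality, we obtain, uniformly in $t\leq T/\gamma$,
\begin{align}
Y(w^{(t)})=Y(w^{(0)})+\gamma\sum_{i<t}\mathcal D(w^{(i)})+\OP(D^{-1/2}).
\end{align}
The same relation holds for $\Pi w^{(t)}$, the weights with permuted heads. By orthogonal invariance, $\mathcal D(w)=\mathcal D((k^\parallel,r,0),b,v)$. With probability tending to one, $r^{(t)}\succeq cI_H$ throughout, and then eq.~\eqref{eq:sqrt} gives $|\mathcal D(w)-\mathcal D(\Pi w)|\leq C|Y(w)-Y(\Pi w)|$ along the trajectory. The difference $Y(w)-Y(\Pi w)$ starts at $O(D^{-1/2})$, so it remains $\OP(D^{-1/2})$ by Gr\"onwall's lemma.
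\end{proof}

\subsubsection{Derivatives of the loss}\label{app:hess}

Let $J(\tau)=-\nabla^2\Phi(\bar w(\tau))$. Let $\vartheta$ be a unit top eigenvector of $\Sigma$, and set $W=\{a\vartheta^\top:a\perp\one_H\}$. When $\Sigma\neq0$ and $\Sigma\mu=0$, this is a subspace of $\cV$.

\begin{lemma}[Hessian before specialization]\label{lem:hess}
Let $H$, $L$ and $P_\theta$ be as in Prop.~\ref{res:second}. There is $\lambda_*>0$ such that, for every $\kappa>0$, the following holds for some $T_0$ and all small enough $\eta$ and $|\mu|$.
\begin{itemize}
\item[(a)] Lemma~\ref{lem:bounds} holds, with a single constant, within distance one of the whole trajectory $\bar w$.
\item[(b)] $J(\tau)$ preserves $\cV$ and $\cV^\perp$, and acts on $W$ as a scalar $\lambda(\tau)$.
\item[(c)] For $\tau\geq T_0$ we have $\lambda(\tau)\geq2\lambda_*$, $J(\tau)\preceq\lambda(\tau)I$ on $\cV$, and $J(\tau)\preceq\kappa I$ on $\cV^\perp$.
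\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Block structure.}
Differentiating eq.~\eqref{eq:inv} along $\cV^\perp$ shows that $J$ preserves both subspaces. At $\bar w$, given $\epsilon$, the vectors $P_\perp\chi^*_{:\ell}$ are independent of each other and of the scores, because $\Sigma\mu=0$. They are centered, with covariance $P_\perp+\delta_{\ell,\epsilon}\Sigma$. Hence on $\cV$
\begin{align}\label{eq:AB}
Jn=-An-Bn\Sigma,\qquad A=\sum_\ell\E\nabla^2_{\chi_{:\ell}}\phi,\qquad B=\E\nabla^2_{\chi_{:\epsilon}}\phi .
\end{align}
The matrices $A$ and $B$ commute with permutations. They therefore act as scalars $A_\perp,B_\perp$ on $\one_H^\perp$, and as scalars $A_1,B_1$ on $\one_H$. This proves (b), with $\lambda=-A_\perp-B_\perp\|\Sigma\|$.

\textbf{Uniform bounds.}
For the softmax-1 with all biases equal to $\tilde b$, put $\pi=(L+e^{\tilde b})^{-1}$ and $\omega=Lv\pi$. Then
\begin{align}\label{eq:pi}
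\sigma_{h\ell}=\frac\omega L\,\frac{e^{\chi_{h\ell}}}{1+\pi\sum_{\ell'}(e^{\chi_{h\ell'}}-1)},
\end{align}
which extends smoothly to $\pi\in[0,1/L]$. For the other two activations put $\pi=1/L$ and $\omega=1$. Let $d=|k|+|\omega-1|$.

Within distance one of a point with equal biases and $d\leq1$, we have $|k|\leq2$ and $|v|\leq C(L+e^{b_h})$. There, each derivative of the softmax-1 is at most $C(1+|v|)e^{2|\chi|}/(L+e^{b_h})\leq Ce^{2|\chi|}$. This has bounded moments because $\theta$ is sub-Gaussian. The other activations have bounded derivatives everywhere. So the proof of Lemma~\ref{lem:bounds} applies uniformly on this region.

On $\cV^\perp$, replacing $X^\circ$ by $Z$ only removes $k^\parallel\mu$ from the scores of token $\epsilon$. Since $Z$ is independent of $\epsilon$, the same proof gives, on $\cV^\perp$ and in this region,
\begin{align}\label{eq:psi}
\Phi=1-1/L+\Psi+O(|\mu|),\qquad\Psi(w)=\E\,|\bar\sigma(w_Z)-\one_L/L|^2 .
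\end{align}
The same error bound holds for second derivatives along $\cV^\perp$.

\textbf{One expansion.}
Take equal biases and $\omega=1$. Give token $\ell$ the scores $sa$, with $s\in\R$ and $a\in\R^H$, and give the other tokens the score zero. Let $x_h=e^{sa_h}-1$, and let $\langle\cdot\rangle$ denote the average over heads. Then $\bar\sigma=L^{-1}[\one_L+(e_\ell-\pi\one_L)\psi(s)]$, where
\begin{align*}
\psi&=\langle x/(1+\pi x)\rangle, & \psi''(0)&=(1-2\pi)\langle a^2\rangle &&\text{(softmax and softmax-1)},\\
\psi&=\langle x\rangle/(1+\pi\langle x\rangle), & \psi''(0)&=\langle a^2\rangle-2\pi\langle a\rangle^2 &&\text{(Bayes-softmax)}.
\end{align*}
In both cases $\psi'(0)=\langle a\rangle$, and $\psi''(0)\geq\langle a^2\rangle/3$ because $L\geq3$. Moreover
\begin{align}\label{eq:phi}
\phi=1-\frac1L-\frac2L\Big(\delta_{\ell,\epsilon}-\frac1L\Big)\psi+\frac{|e_\ell-\pi\one_L|^2}{L^2}\,\psi^2 .
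\end{align}
The term linear in $\psi$ sums to zero over $\ell$. At $d=0$ we therefore have, uniformly in $\pi$,
\begin{align}\label{eq:signs}
A_\perp=0,\qquad A_1\geq c,\qquad B_\perp\leq-c,\qquad B_1\geq B_\perp .
\end{align}

\textbf{Confinement.}
At equal biases, $\Psi$ vanishes only when $d=0$, including at $\pi=0$. Indeed, $\Psi=0$ forces $\bar\sigma(w_Z)=\one_L/L$ for every $Z$. Taking $Z=0$ gives $\omega=1$. Taking $Z$ with a single nonzero row $sz$ gives $\psi\equiv0$ for $a=kz$, so $kz=0$ for every $z$. Now fix $\varrho\in(0,1]$. By compactness, $\Psi\geq c_\varrho>0$ on the set of $(m,r,\omega,\pi)$ with $k=(m,r,0)$ and $d=\varrho$.

When $\eta=0$ and $\mu=0$, the flow keeps $k=0$, and $\Phi=1-1/L+(1-\omega)^2/L$. In this case $\omega\to1$. Only the softmax-1 needs an argument. There $\omega=Lv\langle(L+e^{b})^{-1}\rangle$ starts below one and obeys $\dot\omega=(2/L)(1-\omega)|\nabla\omega|^2$. The biases decrease, so $|\nabla\omega|\geq\partial_v\omega\geq L/(L+1)$.

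By continuous dependence on $\eta$ and $\mu$, there is $T_0$ at which $d<\varrho$ and $\Phi<1-1/L+c_\varrho/2$, for all small $\eta$ and $|\mu|$. The loss decreases along the flow. By eq.~\eqref{eq:psi}, for small $|\mu|$ the flow can never reach $d=\varrho$ after $T_0$. It is bounded on $[0,T_0]$, so (a) follows.

After $T_0$, the relations \eqref{eq:signs} hold up to $O(\varrho)$. For small $\varrho$, eq.~\eqref{eq:AB} then gives the first two claims of (c), with $\lambda_*=c\|\Sigma\|/4$. Finally, for a unit vector $z\in\cV^\perp$,
\begin{align}
\partial_z^2\Psi=2\,\E|\partial_z\bar\sigma|^2+2\,\E\big[(\bar\sigma-\one_L/L)^\top\partial_z^2\bar\sigma\big]\geq-C\varrho .
\end{align}
So $J\preceq C(\varrho+|\mu|)I$ on $\cV^\perp$. Choosing $\varrho$ small, and then $|\mu|$, gives the last claim.
\end{proof}

\textbf{Why a condition on $P_\theta$ appears. }
Take the softmax, an arbitrary $P_\theta$, $r=0$, and all rows of $m$ equal to $\tilde m$. Eq.~\eqref{eq:phi} with $a=\one_H$ gives
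\begin{align}
\tE=\frac{L-1}{L^2}\Big(L-2\mu^\top\tilde m+|\tilde m|^2-\frac{L-3}{L}\,\E(\theta^\top\tilde m)^2\Big)+O(|\tilde m|^3).
\end{align}
At $\eta=0$, the initial acceleration of $P_\perp\bar m_h$ is thus a positive multiple of $(L-3)P_\perp\Sigma\mu$. If this vector is nonzero, the flow leaves the line $\R\mu$ immediately. By continuity it also does so for small $\eta>0$.

\subsubsection{Specialization phase}\label{app:second}

\begin{proof}[Proof of Proposition \ref{res:second}]
Choose $\Lambda$ so that eq.~\eqref{eq:good} fails with probability at most $\alpha/3$. Apply Lemma~\ref{lem:hess} with $\kappa=\zeta\lambda_*/4$. Put $J_t=J(\gamma t)$ and
\begin{align}
\Gamma_t=D^{-1/2}\prod_{i<t}\big(1+\gamma\lambda(\gamma i)\big).
\end{align}
We have $\|J_t\|\leq C$ and $\gamma\to0$, so the times before $T_0$ only affect constants. For $i\leq t$,
\begin{align}\label{eq:growth}
c\,e^{\lambda_*\gamma(t-i)}\leq\Gamma_t/\Gamma_i\leq e^{C\gamma(t-i)} .
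\end{align}
The product $(I+\gamma J_{t-1})\cdots(I+\gamma J_i)$ has norm at most $C\Gamma_t/\Gamma_i$ on $\cV$, and at most $Ce^{\kappa\gamma(t-i)}$ on $\cV^\perp$.

Let $\delta>0$ be small; the constants below do not depend on it. Let $t^{\rm s}$ be the first $t$ with $\Gamma_t\geq\delta$. For large $D$ we have $\Gamma_t\leq2\delta$ up to $t^{\rm s}$, and $c\log D\leq\gamma t^{\rm s}\leq\lambda_*^{-1}\log D$. In particular $e^{\kappa\gamma t^{\rm s}}\leq D^{\zeta/4}$.

\textbf{Linearization.}
Split $\Delta_t=n_t+u_t$ and $M_t=M^n_t+M^u_t$ along $\cV\oplus\cV^\perp$. By Lemma~\ref{lem:hess}(a), the constant in eq.~\eqref{eq:doob} is now independent of $T$. With probability $1-O(1/\log D)$,
\begin{align}
|M^u_t|\leq D^{-\zeta}\log D,\qquad|M^n_t|\leq D^{-1/2-\zeta}\log D\qquad\text{for all }t\leq t^{\rm s}.
\end{align}
Let $\beta_t=\nabla_n(\cE-\Phi)(\bar w(\gamma t))$. This is $O(D^{-1/2})$, and it is random only through $p$. For $t<t_*$, Taylor's formula and Lemma~\ref{lem:bounds} give
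\begin{align}
u_{t+1}&=(I+\gamma J_t)u_t-(M^u_{t+1}-M^u_t)+\gamma\,O\big(|\Delta_t|^2+D^{-\zeta}\big),\\
n_{t+1}&=(I+\gamma J_t)n_t-\gamma\beta_t-(M^n_{t+1}-M^n_t)+\gamma\,O\big((|n_t|+D^{-1/2})|\Delta_t|\big).
\end{align}
The second remainder contains no term $|u_t|^2$ and no time-step error, because $\nabla_n\Phi$ vanishes on all of $\cV^\perp$. Define $\tilde n_0=n_0$ and $\tilde n_{t+1}=(I+\gamma J_t)\tilde n_t-\gamma\beta_t$. By eq.~\eqref{eq:growth}, $|\tilde n_t|\leq C\Gamma_t$.

We prove by induction on $t\leq t^{\rm s}$ that
\begin{align}\label{eq:ind}
|n_t-\tilde n_t|\leq\Gamma_t,\qquad|u_t|\leq\Gamma_t+D^{-\zeta/2}.
\end{align}
Suppose this holds before $t$. Then $|\Delta_i|\leq C\Gamma_i+D^{-\zeta/2}\leq1$ for $i<t$, so $t\leq t_*$. Unroll the recursions for $u_t+M^u_t$ and for $n_t-\tilde n_t+M^n_t$, and use eq.~\eqref{eq:growth} and $D^{-1/2}\leq C\Gamma_i$. This gives
\begin{align}
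|u_t|&\leq CD^{-3\zeta/4}\log^2D+C\gamma\sum_{i<t}e^{\kappa\gamma(t-i)}\Gamma_i^2\leq CD^{-3\zeta/4}\log^2D+C\delta\,\Gamma_t,\\
|n_t-\tilde n_t|&\leq C\Gamma_t\Big(D^{-\zeta/2}+\gamma\sum_{i<t}\big(\Gamma_i+D^{-\zeta/2}\big)\Big)\leq C\Gamma_t\big(\delta+D^{-\zeta/2}\log D\big).\label{eq:lin}
\end{align}
For small $\delta$ and large $D$ these bounds imply eq.~\eqref{eq:ind} at $t$. Since $\bar m$ has equal rows and $\bar mP_\perp=0$, this proves the upper bounds of the proposition. It also proves the last sentence, because $\max_{t\leq t^{\rm s}/2}\Gamma_t\to0$.

\textbf{All heads separate.}
We now use the randomness of the initialization. Given $k^*$ alone, the first block of $k^{(0)}$ has independent $\mathcal N(0,\eta^2/D)$ entries. So for $z\in\cV$, the variable $\langle z,\tilde n_t\rangle/\Gamma_t$ is Gaussian. Each $J_i$ is symmetric and acts on $W$ as $\lambda(\gamma i)$. The variance is therefore at least $\eta^2|z_W|^2$, where $z_W$ is the projection of $z$ on $W$.

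For $z=e_h\vartheta^\top$ and for $z=(e_h-e_{h'})\vartheta^\top$ we have $|z_W|^2\geq1/2$. These finitely many Gaussians thus have bounded densities. Hence there is $c_\alpha>0$, independent of $\delta$, such that at $t=t^{\rm s}$ they all exceed $3c_\alpha$ in absolute value with probability at least $1-\alpha/3$. Choose $\delta$ so small that eq.~\eqref{eq:lin} gives $|n_t-\tilde n_t|\leq c_\alpha\Gamma_t/2$ for large $D$. Since $m^{(t)}P_\perp=n_t+O(D^{-1/2})$, we obtain
\begin{align}
|\vartheta^\top m_h^{(t^{\rm s})}|\geq c_\alpha\delta,\qquad|\vartheta^\top(m_h^{(t^{\rm s})}-m_{h'}^{(t^{\rm s})})|\geq c_\alpha\delta\qquad\text{for all }h\neq h'.
\end{align}
The three exceptional events have total probability at most $2\alpha/3+o(1)$.
\end{proof}

\end{document}
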